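# A Cube-Root Law for Online Non-Monotone DR-Submodular Maximization over the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret of online non-monotone DR-submodular maximization over $[0,1]^n$ can be reduced when each reward function is chosen after the action. Thắng and Srivastav obtained the ratio $1/2$ with regret $\tilde O(\sqrt T)$, and later bounds have the same exponent.

First, we prove that every algorithm, whatever its running time, has $1/2$-regret $\Omega(n^{2/3}T^{1/3})$ for $T\ge n\ge2$. Next, we match this bound with a deterministic algorithm that makes $2n+1$ value queries per round. The two bounds extend to a tight trade-off between regret and ratio for all ratios in $[1/3,1]$. Finally, for Lipschitz functions and every even $n$, we show that the minimax $1/2$-regret is asymptotic to $\frac1{16}\bigl(3\pi^2(3n-2)^2T\bigr)^{1/3}$.

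## 1 Introduction

DR-submodular functions express diminishing returns on continuous domains: the gain from raising one coordinate can only decrease as the current point grows. They include the multilinear extensions of submodular set functions and many objectives in inference and revenue maximization. They are generally not concave, so online algorithms for them are compared with a fraction of the optimum.

Thắng and Srivastav [14] studied the online problem for non-monotone functions over down-closed sets, general convex sets and the hypercube. Their ratios for the first two domains have since been raised [1, 2, 10]. On the hypercube their ratio $1/2$ is optimal, and it comes with regret $O(nG\sqrt T\log T)$ for $G$-Lipschitz functions. One might expect $\sqrt T$ to be optimal too, as it is for linear rewards. However, the usual lower bound does not survive halving the benchmark.

We use the protocol described in [14]. At each time $t=1,\dots,T$, the algorithm selects $\mathbf x^t\in[0,1]^n$. The adversary then selects and reveals a continuous DR-submodular function $F^t:[0,1]^n\to[0,1]$. The *$r$-regret* is
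$$r\max_{\mathbf o\in[0,1]^n}\sum_{t=1}^TF^t(\mathbf o)-\sum_{t=1}^TF^t(\mathbf x^t).$$
Let $R_r(n,T)$ be its minimax value, and let $R^G_r(n,T)$ be the minimax value when all functions are $G$-Lipschitz. The adversary sees $\mathbf x^t$, so these are also the optimal regrets of deterministic algorithms against sequences fixed in advance. Remark 1 discusses weaker adversaries.

### 1.1 Our contributions and techniques

Table 1 summarizes the orders of growth. The lower bounds make no assumption on computation or on the number of queries.

| Ratio $r$ | Earlier upper bounds | $R_r(n,T)$, this paper |
|---|---|---|
| $\frac12-\epsilon$, $\ 0<\epsilon\le\frac16$ | as for $r=\frac12$ | $\Theta\bigl(\min\{n/\sqrt\epsilon,\ n^{2/3}T^{1/3}\}\bigr)$ |
| $\frac12$ | $O(nG\sqrt T\log T)$ [14]; $O_{n,G}(\sqrt T)$ [2] | $\Theta(n^{2/3}T^{1/3})$ |
| $\frac12+\epsilon$, $\ 0<\epsilon\le\frac12$ | | $\Theta(n^{2/3}T^{1/3}+\epsilon T)$ |

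*Table 1: Regret for $T\ge n\ge2$ (Theorems 1 and 3). For $T\le n$, all three entries are $\Theta(T)$. The earlier algorithms are randomized, and their bounds hold in expectation.*

#### 1.1.1 A lower bound from two directed edges

Our adversary uses only the zero function and the functions $x_i(1-x_j)$. Choosing the direction of the edge at random would fail, since a corner of the square then earns $1/2$ per round. Instead, the adversary forces a dilemma on each pair of coordinates. As long as the two directions have been used equally often up to $L$, the algorithm falls behind by $\Omega(1/L^2)$ per round, amortized. Once the imbalance reaches $L$, the benchmark has gained $\Omega(L)$ and the adversary abandons the pair. Balancing $T/L^2$ against $nL$ gives the cube root.

#### 1.1.2 A matching algorithm

The double-greedy analysis bounds $F(\mathbf o)-2F(\mathbf x)$ by an affine function of $\mathbf o$ with some slope $\mathbf g$. We show that this bound has slack at least $2\sum_i|g_i|(x_i-\frac12)^2$. The slack pays for a learning rate that grows quadratically with the distance from $1/2$. The resulting algorithm sets each coordinate through a tangent function, and it needs no Lipschitz assumption, discretization or lifting.

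#### 1.1.3 The exact constant

For every even $n$ and every $G\ge\sqrt2$, Theorems 2 and 4 give
$$\lim_{T\to\infty}\frac{R^G_{1/2}(n,T)}{T^{1/3}}=\rho_n,\qquad\text{where}\quad\rho_n:=\frac{\bigl(3\pi^2(3n-2)^2\bigr)^{1/3}}{16}.$$
Thus single edges are asymptotically the worst case among all $G$-Lipschitz DR-submodular functions. The upper bound rests on a rigidity lemma: when no affine bound has positive slack everywhere, the slope $\mathbf g$ is no longer than that of a single edge.

### 1.2 Related Work

**Offline setting.** Double greedy achieves the ratio $1/2$ for set functions [4] and on the hypercube [3, 12]. A larger constant requires exponentially many queries, by a construction based on cut functions [7].

Our Lemma 3 is a version of known inequalities. Its coordinate chains, its vector $\mathbf g$ and the device of sorting the coordinates appear in Aggarwal and Lu [2]. The quadratic slack of double greedy was kept by Li, Liu and Vondrák [9]. Ene and Nguyen [5, Lemma 3.1] prove the corresponding inequality for multilinear functions on $[\frac14,\frac34]^n$, and report an independent derivation by Quinn and Aggarwal. They use the slack to accelerate regret minimization on one fixed function. The new step here is Lemma 4, which turns it into slack proportional to $|g_i|$. This is what lets us handle changing functions.

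**Online setting.** For set functions, Roughgarden and Wang [13] obtained $1/2$-regret $O(n\sqrt T)$. Harvey, Liaw and Soma [8] improved this to $O(\sqrt{nT})$ through first-order regret bounds, an idea we also use. For continuous functions, the bounds in [2, 11, 14] are of order $\sqrt T$ up to logarithms. Zhou et al. [15] obtain instance-dependent logarithmic bounds in a stochastic model. We know of no earlier lower bound on the $1/2$-regret that grows with $T$ in fixed dimension.

The cosine potential in Lemma 2 is classical in the study of random walks confined to an interval. It leads to similar cube-root laws for branching random walks [6].

## 2 Preliminaries and Notations

Vectors are written in bold and compared coordinate-wise. We write $\mathbf e_i$ for a basis vector, $\mathbf 1_A$ for the indicator vector of a set $A$, and $\|\cdot\|$ for the Euclidean norm. We use the convention $1/0=\infty$.

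**Definition 1.** A continuous function $F:[0,1]^n\to[0,1]$ is *DR-submodular* if
$$F(\mathbf x+\alpha\mathbf e_i)-F(\mathbf x)\le F(\mathbf y+\alpha\mathbf e_i)-F(\mathbf y)$$
whenever $\mathbf x\ge\mathbf y$, $\alpha>0$ and all four points lie in the cube.

**Properties of DR-submodularity.** Such a function is concave in each coordinate. Its *reflection* $\mathbf y\mapsto F(\mathbf 1-\mathbf y)$ is also DR-submodular. Raising one coordinate at a time shows that, for $\mathbf v\ge\mathbf 0$,
$$F(\mathbf y+\mathbf v)\le F(\mathbf y)+\sum_j\bigl(F(\mathbf y+v_j\mathbf e_j)-F(\mathbf y)\bigr).\tag{1}$$

We also use the following elementary fact for $A,B>0$:
$$\min_{s>0}\Bigl(\frac A{s^2}+Bs\Bigr)=3\Bigl(\frac{AB^2}4\Bigr)^{1/3},\qquad\text{attained at }s^3=\frac{2A}B.\tag{2}$$

## 3 Lower Bounds over the Hypercube

### 3.1 The two-edge game

Let $n\ge2$ and $m=\lfloor n/2\rfloor$. For $1\le j\le m$, the $j$-th *pair* of coordinates carries the functions
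$$F_{j,+1}(\mathbf x)=x_{2j-1}(1-x_{2j}),\qquad F_{j,-1}(\mathbf x)=x_{2j}(1-x_{2j-1}).$$
They are DR-submodular and $\sqrt2$-Lipschitz. In each round our adversary picks a pair $j$ and a sign $y$, and presents $F_{j,y}$. It may also *stop*, which means presenting the zero function in all remaining rounds.

After $t$ nonzero rounds, let $z_j$ be the sum of the signs used on pair $j$, and let $\Lambda=\sum_{s\le t}\bigl(\frac14-F^s(\mathbf x^s)\bigr)$. Following the majority sign on each pair earns $\frac12(t+\sum_j|z_j|)$. If the adversary stops at this point, the $r$-regret is therefore at least
$$\Lambda+\frac r2\sum_j|z_j|+\Bigl(r-\frac12\Bigr)\frac t2.\tag{3}$$

**Lemma 1.** *For every point $\mathbf x$, pair $j$ and real number $d$, some sign $y$ satisfies $F_{j,y}(\mathbf x)\le\frac14+yd+d^2$.*

*Proof.* By Cauchy–Schwarz,
$$\sqrt{F_{j,+1}(\mathbf x)}+\sqrt{F_{j,-1}(\mathbf x)}\le1\le\bigl|\tfrac12+d\bigr|+\bigl|\tfrac12-d\bigr|.$$
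Hence $F_{j,y}(\mathbf x)\le(\frac12+yd)^2$ for some $y$. ∎

**Theorem 1.** *For $0\le\epsilon\le\frac16$,*
$$R_{1/2-\epsilon}(n,T)\ge\frac1{64}\min\Bigl\{T,\ m^{2/3}T^{1/3},\ \frac m{4\sqrt\epsilon}\Bigr\}.$$
*For $\epsilon\ge0$, we have $R_{1/2+\epsilon}(n,T)\ge\max\{R_{1/2}(n,T),\ \epsilon T/2\}$. Both statements also hold for $R^G$ with $G\ge\sqrt2$.*

*Proof.* Using Lemma 1 with $d=0$ keeps $\Lambda\ge0$. Doing so for $T$ rounds proves the second statement, by (3) and monotonicity in $r$.

For the first statement, let $r=\frac12-\epsilon$ and $\beta=\min\{(T/m)^{1/3},\,1/(4\sqrt\epsilon)\}$. We must force regret $\min\{T,m\beta\}/64$.

If $\beta<1$, use $d=0$ once on each of $t=\min\{m,T\}$ distinct pairs and stop. Then (3) is at least $(r-\frac14)t\ge t/12$, which suffices.

If $\beta\ge1$, let $L=\lfloor\beta\rfloor$ and $\eta=1/(4L^2)$. While time remains and some pair has $|z_j|<L$, use Lemma 1 on that pair with $d=\eta z_j$. The quantity $\frac\eta2z_j^2$ changes by $yd+\frac\eta2$. Hence $\Lambda+\frac\eta2\sum_jz_j^2$ grows in each round by at least
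$$\frac\eta2-d^2\ge\frac1{16L^2}.$$
We have $\frac\eta2z_j^2\le|z_j|/8$, $r\ge\frac13$ and $\epsilon\le1/(16L^2)$. So (3) is at least
$$\frac t{32L^2}+\frac1{24}\sum_j|z_j|.$$
At the end, either $t=T\ge mL^3$ or $\sum_j|z_j|=mL$. In both cases the regret is at least $mL/32\ge m\beta/64$. ∎

### 3.2 An asymptotically optimal adversary

To obtain the exact constant, we improve the potential and let the level $L$ respond to the algorithm.

**Lemma 2.** *For every $\gamma\in(0,\pi^2/16)$ there is a constant $C$ with the following property. For every integer $L\ge C$, the adversary has a rule for choosing signs on a pair $j$, applicable while $|z_j|<L$, such that any $k$ consecutive uses of the rule increase $\Lambda$ by at least $\gamma k/L^2-C$.*

*Proof.* Fix $\alpha\in(2\sqrt\gamma,\pi/2)$, and let $\varphi(z)=-\frac12\ln\cos(\alpha z/L)$ on $[-L,L]$. Then
$$0\le\varphi\le-\tfrac12\ln\cos\alpha,\qquad\tfrac12\varphi''=(\varphi')^2+\frac{\alpha^2}{4L^2},\qquad|\varphi'''|=O_\alpha(L^{-3}).$$
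Use Lemma 1 with $d=\varphi'(z_j)$. For large $L$, Taylor's theorem gives
$$\varphi(z_j+y)-\varphi(z_j)\ge yd+d^2+\gamma/L^2.$$
Thus $\Lambda+\varphi(z_j)$ grows by at least $\gamma/L^2$ per round, and $\varphi$ is bounded independently of $L$. ∎

We call a sequence of uses of this rule an *$L$-run*.

**Theorem 2.** *For even $n$ and $G\ge\sqrt2$, we have $\liminf_{T\to\infty}R^G_{1/2}(n,T)/T^{1/3}\ge\rho_n$.*

*Proof.* Fix $\gamma$ and $C$ as in Lemma 2. Implied constants may depend on $n$ and $\gamma$. Take $T$ so large that $w=\lceil T^{1/6}\rceil\ge C$. For positive multiples $L$ of $w$, define
$$k(L)=\Bigl\lceil\frac{wL^2}{4\gamma}\Bigr\rceil,\qquad\tau(L)=k(w)+k(2w)+\dots+k(L),$$
and put $\tau(0)=0$. Then $0\le\tau(L)-L^3/(12\gamma)=O(wL^2)$.

*Rising phase.* For $L=w,2w,\dots$ and, at each level, for $j=1,\dots,m$, perform an $L$-run on pair $j$ until $|z_j|=L$. Before each round at level $L$, check whether at most $\tau(L)$ rounds remain. If so, end the phase.

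Let $L$ and $j$ be the current level and pair when the phase ends, and let $t$ be the number of rounds played. The preceding round, if any, was played at level $L$ or $L-w$. Therefore
$$\tau(L-w)\le T-t\le\tau(L).$$
The first inequality gives $L=O(T^{1/3})$, so there have been $O(T^{1/6})$ runs. The second inequality and Lemma 2 give
$$\Lambda\ge\frac{\gamma(T-\tau(L))}{L^2}-O(T^{1/6})\ge\frac{\gamma T}{L^2}-\frac L{12}-O(T^{1/6}).$$
Every pair $j'\ne j$ has $|z_{j'}|\ge L-w$.

*Falling phase.* For $L'=L-w,L-2w,\dots,w$, perform an $L'$-run of $k(L')$ rounds on pair $j$. Stop as soon as $|z_j|\ge L'$ for the current $L'$, or when all these runs are complete. This takes at most $\tau(L-w)\le T-t$ rounds.

A complete run adds at least $w/4-C$ to $\Lambda$, and an interrupted run adds at least $-C$. If the adversary stops early at level $L'$, then $(L-w-L')/w$ earlier runs are complete and $|z_j|\ge L'$. In every case, the increase of $\Lambda$ in this phase plus the final value of $|z_j|/4$ is at least $(L-w)/4-O(T^{1/6})$.

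By (3), the $1/2$-regret is at least
$$\frac{\gamma T}{L^2}-\frac L{12}+\frac{mL}4-O(T^{1/6})=\frac{\gamma T}{L^2}+\frac{3n-2}{24}\,L-O(T^{1/6}).$$
Apply (2), let $T\to\infty$, and then let $\gamma\to\pi^2/16$. ∎

**Remark 1.**

- The bounds hold on every play of the game. They therefore apply to randomized algorithms when the adversary sees $\mathbf x^t$.
- In the protocol of [13], the adversary sees only the distribution of $\mathbf x^t$. The bounds still hold in expectation if this is a product distribution: then $\mathbb E F_{j,y}(\mathbf x^t)=F_{j,y}(\mathbb E\mathbf x^t)$, and the adversary can play against the mean. This covers the algorithm of [13] and its lifted version in [14].
- The bounds do not cover algorithms that correlate their coordinates through hidden coins. On our instances, choosing $(1,0)$ or $(0,1)$ at random in each pair earns $1/2$ per nonzero round.

## 4 Online DR-Submodular Maximization with Cube-Root Regret

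### 4.1 Linearization with a quadratic slack

Fix a DR-submodular function $F$ and a point $\mathbf x\in[\frac14,\frac34]^n$. Put $\delta_i=x_i-\frac12$ and $p_i=\frac12+2\delta_i$. The *slack* of a vector $\mathbf g$ at a point $\mathbf o\in[0,1]^n$ is
$$S(\mathbf g,\mathbf o)=2F(\mathbf x)-F(\mathbf o)+\langle\mathbf g,\mathbf o-\mathbf p\rangle.$$

**Chain vectors.** Choose an order of the coordinates, and relabel them so that it is $1,\dots,n$. For a point $\mathbf y$, let $\mathbf y^{(i)}=(x_1,\dots,x_i,y_{i+1},\dots,y_n)$. Define
$$a_i=\frac{F(\mathbf 0^{(i)})-F(\mathbf 0^{(i-1)})}{x_i},\qquad b_i=\frac{F(\mathbf 1^{(i)})-F(\mathbf 1^{(i-1)})}{1-x_i},\qquad h_i=a_i+b_i.$$
The *chain vector* $\mathbf g$ of this order has entries
$$g_i=(1-x_i)a_i-x_ib_i=a_i-x_ih_i.$$
It satisfies $\|\mathbf g\|_\infty\le4$. Replacing $F$ by its reflection and $\mathbf x$ by $\mathbf 1-\mathbf x$ exchanges $a_i$ with $b_i$ and negates $\mathbf g$.

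The function $s\mapsto F(x_1,\dots,x_{i-1},s,y_{i+1},\dots,y_n)$ is concave. Let $s_i^-(\mathbf y)$ and $s_i^+(\mathbf y)$ be the slopes of its chords over $[0,x_i]$ and $[x_i,1]$. By DR-submodularity and concavity,
$$a_i\ge s_i^-(\mathbf y)\ge s_i^+(\mathbf y)\ge-b_i.\tag{4}$$
In particular, $h_i\ge0$.

**Lemma 3** (cf. [2, 5]). *For every order, its chain vector $\mathbf g$ and every $\mathbf o$,*
$$S(\mathbf g,\mathbf o)=\frac{F(\mathbf 0)+F(\mathbf 1)}2+2\sum_i\delta_i^2h_i+\sum_i\xi_i(\mathbf o),\tag{5}$$
*where*
$$\xi_i(\mathbf o):=o_i(1-x_i)a_i+(1-o_i)x_ib_i-F(\mathbf o^{(i-1)})+F(\mathbf o^{(i)})\ \ge\ \tfrac14\min\{o_i,1-o_i\}\,h_i.$$

*Proof.* If $o_i\ge x_i$, concavity and (4) give $F(\mathbf o^{(i-1)})-F(\mathbf o^{(i)})\le(o_i-x_i)a_i$, so $\xi_i\ge x_i(1-o_i)h_i$. If $o_i\le x_i$, the same difference is at most $(x_i-o_i)b_i$, so $\xi_i\ge o_i(1-x_i)h_i$. This proves the inequality.

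For the identity, note that $p_i(1-x_i)=\frac12x_i-2\delta_i^2$ and $(1-p_i)x_i=\frac12(1-x_i)-2\delta_i^2$. Therefore
$$o_i(1-x_i)a_i+(1-o_i)x_ib_i=g_i(o_i-p_i)+\tfrac12\bigl(x_ia_i+(1-x_i)b_i\bigr)-2\delta_i^2h_i.$$
Sum over $i$, and use $\sum_ix_ia_i=F(\mathbf x)-F(\mathbf 0)$ and $\sum_i(1-x_i)b_i=F(\mathbf x)-F(\mathbf 1)$. ∎

The slack in (5) does not yet suffice, because $h_i$ can vanish while $g_i$ is large. This already happens for the second coordinate of $x_1(1-x_2)$. The next lemma shows that the earlier coordinates and the endpoint values always make up the difference.

**Lemma 4.** *For every order and every $k$,*
$$\sum_{i\le k}|g_i|\le F(\mathbf 0)+F(\mathbf 1)+\sum_{i\le k}h_i.$$

*Proof.* Let $N=\{i\le k:g_i<0\}$ and $\mathbf y=\mathbf 1_N$, so that $\mathbf y^{(k)}=\mathbf 0^{(k)}$. By (4), the increment $F(\mathbf y^{(i)})-F(\mathbf y^{(i-1)})$ is at least $-(1-x_i)a_i$ for $i\in N$, and at least $-x_ib_i$ for $i\notin N$.

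Subtract this increment from $F(\mathbf 0^{(i)})-F(\mathbf 0^{(i-1)})=x_ia_i$. The result is at most $a_i=g_i+x_ih_i$ for $i\in N$, and at most $x_ih_i$ otherwise. Summing over $i\le k$ gives
$$F(\mathbf 1_N)-F(\mathbf 0)\le\sum_{i\in N}g_i+\sum_{i\le k}x_ih_i.$$
Since $F(\mathbf 1_N)\ge0$, we obtain the first inequality below. The second follows by reflection.
$$\sum_{i\le k,\ g_i<0}|g_i|\le F(\mathbf 0)+\sum_{i\le k}x_ih_i,\qquad\sum_{i\le k,\ g_i>0}g_i\le F(\mathbf 1)+\sum_{i\le k}(1-x_i)h_i.$$
Adding them proves the lemma. ∎

The *sorted chain vector* is the chain vector of an order with $|\delta_1|\ge\dots\ge|\delta_n|$.

**Lemma 5.** *The sorted chain vector satisfies $S(\mathbf g,\mathbf o)\ge2\sum_i\delta_i^2|g_i|$ for every $\mathbf o$. Moreover, $\|\mathbf g\|_1\le16F(\mathbf x)$.*

*Proof.* Put $\delta_{n+1}=0$. Multiply the inequality of Lemma 4 by $\delta_k^2-\delta_{k+1}^2\ge0$ and sum over $k$:
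$$\sum_i\delta_i^2|g_i|\le\delta_1^2\bigl(F(\mathbf 0)+F(\mathbf 1)\bigr)+\sum_i\delta_i^2h_i.$$
As $2\delta_1^2\le\frac12$, the first statement follows from (5).

Apply that statement to the indicator $\mathbf o$ of $\{i:g_i<0\}$. We have $F(\mathbf o)\ge0$, $p_i+2\delta_i^2=2x_i^2$ and $1-p_i+2\delta_i^2=2(1-x_i)^2$. Hence
$$F(\mathbf x)\ge\sum_{g_i>0}x_i^2g_i+\sum_{g_i<0}(1-x_i)^2|g_i|\ge\frac{\|\mathbf g\|_1}{16}.\qquad∎$$

### 4.2 Algorithm

**The potential.** We run follow-the-regularized-leader in each coordinate. For parameters $\kappa,c>0$ and $\lambda\ge0$, let
$$\zeta_c(s)=\frac c\kappa\arctan(cs)+\lambda s,\qquad\Phi_c(z)=\max_{|d|\le1/4}\Bigl\{zd+\int_{|d|}^{1/4}\zeta_c(s)\,ds\Bigr\}.$$
The maximizer $d_c(z)$ solves $\zeta_c(d)=z$ if $|z|\le\zeta_c(\frac14)$, and equals $\operatorname{sign}(z)/4$ otherwise. We have $\Phi_c'=d_c$. Also, $\Phi_c(z)$ is nondecreasing in $c$, and
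$$\Phi_c(z)\ge\frac{|z|}4,\qquad\Phi_c(0)\le\frac{\pi c}{8\kappa}+\frac\lambda{32}.\tag{6}$$

**Algorithm 1** (input $c>0$; it uses $\kappa=\frac14$ and $\lambda=0$)

1. Set $\mathbf z\gets\mathbf 0$.
2. For $t=1,\dots,T$:
   - Play $x_i^t=\frac12+\delta_i^t$, where $\delta_i^t=d_c(z_i)$.
   - Observe $F^t$, and compute its sorted chain vector $\mathbf g^t$ at $\mathbf x^t$.
   - Set $\mathbf z\gets\mathbf z+\mathbf g^t$.

Here $d_c(z)=\frac1c\tan\frac z{4c}$ until this value reaches $\pm\frac14$. A round takes $2n+1$ value queries and $O(n\log n)$ operations.

**Lemma 6.** *Let $\mu=\min\{\kappa/2,\ 2\sqrt{\kappa/\lambda}\}$. For all real $z$ and $g$,*
$$\Phi_c(z+g)-\Phi_c(z)-g\,d_c(z)\le\frac{g^2}2\min\Bigl\{\frac1\lambda,\ \kappa e^{\mu|g|}\bigl(d_c(z)^2+c^{-2}\bigr)\Bigr\}.$$

*Proof.* Let $q=d_c^2+c^{-2}$. Since $\zeta_c'(s)=1/(\kappa(s^2+c^{-2}))+\lambda$, the continuous function $d_c$ satisfies $0\le d_c'\le\min\{\kappa q,1/\lambda\}$ except at two points.

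The ratio $|q'|/q=2|d_c|d_c'/q$ is at most $\kappa/2$, because $|d_c|\le\frac14$. It is also at most $2\sqrt{\kappa/\lambda}$, because $|d_c|\le\sqrt q$ and $d_c'\le\sqrt{\kappa q/\lambda}$. Hence $q\le e^{\mu|g|}q(z)$ between $z$ and $z+g$. Integrating the resulting bound on $\Phi_c''=d_c'$ twice proves the lemma. ∎

**Regret decomposition.** For any vectors $\mathbf g^t$ with sum $\mathbf z$, the definition of the slack $S^t$ of round $t$ gives
$$\sum_t\Bigl(\tfrac12F^t(\mathbf o)-F^t(\mathbf x^t)\Bigr)=\tfrac12\bigl\langle\mathbf z,\mathbf o-\tfrac12\mathbf 1\bigr\rangle-\sum_t\Bigl(\langle\mathbf g^t,\boldsymbol\delta^t\rangle+\tfrac12S^t(\mathbf g^t,\mathbf o)\Bigr).$$
Let $\Psi^t$ be the value of $\sum_i\Phi_c(z_i)$ after round $t$. By (6), the first term on the right is at most $\Psi^T$. Therefore
$$\sum_t\Bigl(\tfrac12F^t(\mathbf o)-F^t(\mathbf x^t)\Bigr)\le\Psi^0+\sum_tD^t,\tag{7}$$
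where
$$D^t=\Psi^t-\Psi^{t-1}-\langle\mathbf g^t,\boldsymbol\delta^t\rangle-\tfrac12S^t(\mathbf g^t,\mathbf o).$$
This remains true if each coordinate has its own, time-dependent, parameter $c$.

**Theorem 3.** *On every sequence of DR-submodular functions $F^t:[0,1]^n\to[0,1]$, Algorithm 1 achieves*
$$\Bigl(1+\frac{16}{c^2}\Bigr)\sum_{t=1}^TF^t(\mathbf x^t)\ge\frac12\max_{\mathbf o}\sum_{t=1}^TF^t(\mathbf o)-\frac{\pi nc}2.$$
*With $c=4(T/(\pi n))^{1/3}$, its $\frac12$-regret is at most $3(\pi n)^{2/3}T^{1/3}$. With $c=\sqrt{8/\epsilon}$, its $(\frac12-\epsilon)$-regret is at most $\pi n\sqrt{2/\epsilon}$.*

*Proof.* We have $|g_i^t|\le4$ and $\mu=\frac18$, so $\frac12|g_i^t|\kappa e^{\mu|g_i^t|}\le\sqrt e/2<1$. Lemma 6 gives
$$\Psi^t-\Psi^{t-1}-\langle\mathbf g^t,\boldsymbol\delta^t\rangle\le\sum_i|g_i^t|\bigl((\delta_i^t)^2+c^{-2}\bigr).$$
By Lemma 5, $D^t\le\|\mathbf g^t\|_1/c^2\le16F^t(\mathbf x^t)/c^2$. By (6), $\Psi^0\le\pi nc/2$. The main inequality now follows from (7). The two special cases use $F^t\le1$ and $\frac1{2(1+2\epsilon)}\ge\frac12-\epsilon$, respectively. ∎

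Together with the trivial bounds $R_r\le T$ and $R_{1/2+\epsilon}\le R_{1/2}+\epsilon T$, Theorems 1 and 3 prove all entries of Table 1.

## 5 The Exact Asymptotic Regret

### 5.1 Functions without slack

For $\mathbf x\in[\frac14,\frac34]^n$, define
$$\sigma(F,\mathbf x)=\max_{\|\mathbf g\|_\infty\le5}\ \min_{\mathbf o\in[0,1]^n}S(\mathbf g,\mathbf o).$$
This quantity is nonnegative by Lemma 3, and it is invariant under reflection.

**Lemma 7.** *If $\sigma(F,\mathbf x)=0$, then every chain vector satisfies $\|\mathbf g\|_\infty\le\frac12$ and $\|\mathbf g\|^2\le\frac12$.*

*Proof.* Let $\bar{\mathbf g}$ be the average of the chain vectors of all $n!$ orders, and let $\mathcal O=\{\mathbf o:S(\bar{\mathbf g},\mathbf o)=0\}$. The slack is affine in $\mathbf g$, and all terms on the right of (5) are nonnegative. So at any $\mathbf o\in\mathcal O$, all these terms vanish for every order.

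**Claim 1.** *For each $i$, some $\mathbf o\in\mathcal O$ has $o_i\ge p_i$.*

*Proof of claim.* Otherwise, by compactness, there is $\nu\in(0,1)$ such that $S(\bar{\mathbf g},\mathbf o)\ge\nu$ whenever $o_i\ge p_i-\nu$. Lowering $\bar g_i$ by $\nu/2$ then makes the slack at least $\nu^2/2$ everywhere. This contradicts $\sigma=0$. ∎

In particular, $\mathcal O$ is nonempty, so $F(\mathbf 0)=F(\mathbf 1)=0$. Consider an order that starts with coordinate $i$. Then $a_i,b_i\ge0$.

If $h_i=0$ in this order, then $a_i=b_i=0$. By (4) and concavity, $F$ does not depend on coordinate $i$. Such a coordinate has $g_i=0$ in every order and affects no other term, so we delete it. Every remaining coordinate has $h_i>0$ when it comes first. By Lemma 3, it has $x_i=p_i=\frac12$, and $o_i\in\{0,1\}$ for all $\mathbf o\in\mathcal O$.

Fix a chain vector $\mathbf g$, and suppose that $P=\{i:g_i>0\}$ is nonempty. Let $g_k$ be its largest entry. By Claim 1, some $\mathbf o=\mathbf 1_I\in\mathcal O$ has $k\in I$. Let $J$ be the complement of $I$, and write points as $(\mathbf u,\mathbf v)\in[0,1]^I\times[0,1]^J$.

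**Claim 2.** *$F(\cdot,\mathbf v)$ is affine for each $\mathbf v\in\{0,\frac12\}^J$, and $F(\mathbf u,\cdot)$ is affine for each $\mathbf u\in\{\frac12,1\}^I$.*

*Proof of claim.* Let $\mathbf v=\frac12\mathbf 1_A$ with $A\subseteq J$, and let $i\in I$. Take an order that lists $A$ first and $i$ next. The equality $\xi_i(\mathbf o)=0$ says that $a_i=s_i^+(\mathbf o)$. That is, in coordinate $i$, the slope over $[0,\frac12]$ at $(\mathbf 0,\mathbf v)$ equals the slope over $[\frac12,1]$ at $(\mathbf 1,\mathbf v)$.

At any $(\mathbf u,\mathbf v)$, the slopes over both intervals lie between these two numbers. By concavity, $F(\mathbf u,\mathbf v)$ is affine in $u_i$, with a slope that does not depend on $\mathbf u$. This proves the first statement. The second follows by reflection. ∎

Define the quadratic polynomial
$$H(\mathbf u,\mathbf v)=F(\mathbf u,\mathbf 0)+2\sum_{j\in J}v_j\Bigl(F(\mathbf u,\tfrac12\mathbf e_j)-F(\mathbf u,\mathbf 0)\Bigr).$$
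It is affine in $\mathbf u$ and in $\mathbf v$ separately, and it has three further properties.

- $H=F$ when $\mathbf u\in\{\frac12,1\}^I$, by Claim 2.
- $H=F$ when $\mathbf v\in\{0,\frac12\}^J$, since both sides are then affine in $\mathbf u$ and agree on $\{\frac12,1\}^I$.
- $H\ge F$ when $\mathbf v\ge\frac12\mathbf 1$, by (1) and concavity in each $v_j$.

The first two properties show that $H$ and $F$ agree at all points $\mathbf 0^{(i)}$ and $\mathbf 1^{(i)}$ of every order. Since $\partial_iH$ is affine and $\mathbf 0^{(i-1)}+\mathbf 1^{(i-1)}=\mathbf 1$,
$$g_i=\tfrac12\bigl(\partial_iH(\mathbf 0^{(i-1)})+\partial_iH(\mathbf 1^{(i-1)})\bigr)=\partial_iH(\tfrac12\mathbf 1).$$
As $H$ is quadratic, it follows that $H(\mathbf y)-H(\mathbf 1-\mathbf y)=\langle\mathbf g,2\mathbf y-\mathbf 1\rangle$ for all $\mathbf y$. Taking $\mathbf y=\mathbf 1$ gives $\sum_ig_i=0$.

Now take $\mathbf y=\mathbf 1_{P\cap I}+\frac12\mathbf 1_{P\cap J}$. Then $H(\mathbf y)=F(\mathbf y)\le1$ and $H(\mathbf 1-\mathbf y)\ge F(\mathbf 1-\mathbf y)\ge0$. Hence
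$$1\ge2\langle\mathbf g,\mathbf y\rangle\ge g_k+\sum_{i\in P}g_i.$$
This gives $g_k\le\frac12$ and $\sum_{i\in P}g_i^2\le g_k\sum_{i\in P}g_i\le\frac14$. Reflection gives the same bounds for the negative entries. ∎

### 5.2 An asymptotically optimal algorithm

**Theorem 4.** *For every $n\ge2$ and every $G$, we have $\limsup_{T\to\infty}R^G_{1/2}(n,T)/T^{1/3}\le\rho_n$.*

*Proof.* Fix $\theta\in(0,\frac1{20})$. The $G$-Lipschitz DR-submodular functions form a compact set in the supremum norm. Both $\sigma$ and the chain vector of each order are continuous in $(F,\mathbf x)$. So, by Lemma 7, there is $\sigma_0>0$ such that whenever $\sigma(F,\mathbf x)<\sigma_0$, every chain vector satisfies
$$\max_ig_i^2\le\frac{1+\theta}4,\qquad\|\mathbf g\|^2\le\frac{1+\theta}2.\tag{8}$$

*Parameters.* Let $\kappa=4/(1+\theta)^3$. Choose $\lambda$, independently of $T$, so that $25n/\lambda\le\sigma_0$ and $e^{2\sqrt{\kappa/\lambda}}\le1+\theta$. Put
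$$c=\Bigl(\frac{192\,T}{\pi(3n-2)}\Bigr)^{1/3},\qquad\tau=\Bigl\lfloor\frac{(1-10\theta)\pi c^3}{48}\Bigr\rfloor\le T,\qquad K=\frac{64}{\pi(1-8\theta)}.$$

*Algorithm description.* Each coordinate has its own parameter $c_i$, initially $c$. The algorithm starts from $\mathbf z=\mathbf 0$ and plays $x_i=\frac12+\delta_i$, where $\delta_i=d_{c_i}(z_i)$. Call round $t$ *easy* if $\sigma(F^t,\mathbf x^t)\ge\sigma_0$, and *hard* otherwise.

- In an easy round, add to $\mathbf z$ a vector $\mathbf g$ that attains the maximum defining $\sigma$.
- In a hard round, add the sorted chain vector $\mathbf g$.
- If a hard round is among the last $\tau$ rounds, also lower each $c_i$ by $\Delta_i=Kg_i^2/c_i^2$.

We assume that $T$ is large. By (8), one round lowers $c_i^3$ by at most $3Kg_i^2\le\frac{48(1+\theta)}{\pi(1-8\theta)}$. The total decrease is at most $\frac{(1+\theta)(1-10\theta)}{1-8\theta}c^3\le(1-\theta)c^3$. Thus $c_i\ge\theta^{1/3}c$ throughout. In particular, $c_i\to\infty$ and $\Delta_i\to0$ uniformly as $T\to\infty$.

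We now bound the terms $D^t$ of (7). In an easy round, Lemma 6 gives $D^t\le25n/(2\lambda)-\sigma_0/2\le0$.

In a hard round, $|g_i|\le(1+\theta)/2\le1$. Lemma 5 then gives $\frac12S^t\ge\frac2{1+\theta}\sum_ig_i^2\delta_i^2$. By Lemma 6, before any change of the parameters, $D^t$ is at most $\sum_iE_i$, where
$$E_i=\frac{2g_i^2}{(1+\theta)^2}\bigl(c_i^{-2}-\theta\delta_i^2\bigr).$$
By (8), this shows that $D^t\le c^{-2}$ in the first $T-\tau$ rounds.

**Claim 3.** *In a hard round among the last $\tau$, lowering $c_i$ reduces the potential of coordinate $i$ by at least $E_i$.*

*Proof of claim.* Lowering $c_i$ never raises the potential, so assume that $E_i>0$. Then $|\delta_i|<\theta^{-1/2}/c_i<\frac14$, and hence $z_i=\zeta_{c_i}(\delta_i)$. Let $z'=z_i+g_i$ and $c'=c_i-\Delta_i$. We have
$$|z'|\le\frac{c_i}\kappa\arctan(\theta^{-1/2})+\lambda+1,\qquad\text{whereas}\qquad\zeta_{c'}(\theta)=\frac{c_i}\kappa\Bigl(\frac\pi2+o(1)\Bigr).$$
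So $|d_{c'}(z')|\le\theta$ for large $T$. Using $d_{c'}(z')$ as a candidate in the maximum that defines $\Phi_{c_i}(z')$ gives
$$\Phi_{c_i}(z')-\Phi_{c'}(z')\ge\int_\theta^{1/4}\bigl(\zeta_{c_i}(s)-\zeta_{c'}(s)\bigr)ds\ge\frac{\Delta_i}\kappa\Bigl(\frac14-\theta\Bigr)\arctan(c_i\theta).$$
For large $T$, the right side is at least $\pi(1-8\theta)\Delta_i/32=2g_i^2/c_i^2\ge E_i$. ∎

Thus $D^t\le0$ in the last $\tau$ rounds. By (6) and (7), the $1/2$-regret is at most
$$\frac{n\pi c(1+\theta)^3+n\lambda}{32}+\frac{T-\tau}{c^2}=\frac T{c^2}+\frac{\pi(3n-2)}{96}\,c+O(\theta nc)+O(n\lambda).$$
By (2) and the choice of $c$, the first two terms sum to $\rho_nT^{1/3}$. Let $T\to\infty$, and then let $\theta\to0$. ∎

**Remark 2.** The algorithm of Theorem 4 evaluates $\sigma$, and we do not claim that it is efficient. For odd $n\ge3$ and $G\ge\sqrt2$, ignoring one coordinate in Theorem 2 places all limit points of $R^G_{1/2}(n,T)/T^{1/3}$ in $[\rho_{n-1},\rho_n]$.

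## 6 Conclusion

When the reward is chosen after the action, the hypercube guarantee of [14] can be improved to $\Theta(n^{2/3}T^{1/3})$ and no further. Every fixed ratio below $1/2$ admits regret independent of $T$, and every ratio above $1/2$ forces linear regret, even in two dimensions. For Lipschitz functions in even dimension we also found the leading constant. It remains open to find the constant in odd dimension and to attain it in polynomial time.
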